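# A short convergence proof for the block Gauss-Seidel method under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence results of Grippo and Sciandrone for the block Gauss-Seidel method, applied to a continuously differentiable function $f$ on a product of $m$ closed convex sets. Assuming that the subproblems have solutions, we show that all limit points are critical if, for each of the first $m-2$ blocks, either $f$ is strictly quasiconvex in that block or the update includes a proximal term. In particular, $f$ need not have any convexity property when $m=2$. We then show that all limit points are global minimizers if $f$ is pseudoconvex and the initial feasible level set is compact. The main simplification is in this last case, where a single induction over nested subsets of the feasible set replaces the transfer of optimality conditions between pairs of blocks. No line search is used.

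## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m, \tag{1}$$

in which $m\ge2$, the sets $X_i\subseteq R^{n_i}$ are nonempty, closed and convex, and $f$ is continuously differentiable on $R^n$, $n=n_1+\dots+n_m$. The *block Gauss-Seidel* (GS) *method* minimizes $f$ over the blocks $x_1,\dots,x_m$ in cyclic order.

With three blocks, the examples of Powell [7] already show that limit points can fail to be critical. Grippo and Sciandrone [4], building on [3], [5], [6], [10], proved that they are critical in each of the following cases:

(a) $m=2$;

(b) $f$ is strictly pseudoconvex in each of the first $m-2$ blocks (strictly quasiconvex, in the journal version);

(c) a proximal term is added to every subproblem;

(d) $f$ is pseudoconvex and the initial feasible level set is compact.

These are Propositions 4.1, 5.2, 7.1 and 5.3 of the report [4], respectively. We prove all four, starting from the definitions.

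The analysis of (a), (b) and (d) in [4] rests on an auxiliary Armijo line search. It is known that this can be avoided by taking limits in the inequality that defines an update (see, e.g., [1, Chapter 14], [2, Section 2.7], [8, Theorem 2], [9, Theorem 4.1]). We use that argument in Section 2, and we claim no novelty for the resulting proofs of (a) and (c). For (b) we borrow from [3], [4], [6] the idea of examining a point at bounded distance along the step. A fixed damping of the step turns it into a direct argument of a few lines.

Our main contribution is the proof of (d). The proof in [4] and the closest later ones known to us, by Tseng [9, Theorem 4.1] and, for convex functions, Beck [1, Theorem 14.9], work with the limits of the partial updates in one cycle. They show that the optimality condition for one block can be transferred between two consecutive limits, and then apply this for each block and each intervening update. We keep the limiting cycle but transfer no optimality conditions. Instead, we show that one number, the limiting value of $f$, is a lower bound on larger and larger sets, the last of which is $X$. We have not seen this induction elsewhere, although we have not been able to consult the text of Zadeh's note [10] on the coordinate case.

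**Notation.** We write $(\xi,x_{-i})$ for the vector $x$ with its $i$-th block replaced by $\xi$, and $\nabla_if$ for the partial gradient in that block. A point $x\in X$ is *$i$-critical* if

$$\nabla_if(x)^T(\xi-x_i)\ge0\quad\text{for all }\xi\in X_i .$$

It is *critical* if it is $i$-critical for every $i$, which is equivalent to $\nabla f(x)^T(y-x)\ge0$ for all $y\in X$. For the starting point $x^0$ we set $\mathcal L_X=\{x\in X: f(x)\le f(x^0)\}$.

A differentiable function $g$ is *pseudoconvex* on a convex set if, for distinct points $x,y$ of the set, $\nabla g(x)^T(y-x)\ge0$ implies $g(y)\ge g(x)$. It is *strictly pseudoconvex* if the conclusion is $g(y)>g(x)$. It is *strictly quasiconvex* if $g(u)<\max\{g(x),g(y)\}$ whenever $u$ lies strictly between $x$ and $y$. We say that $f$ has one of these properties *in $x_i$* if $f(\cdot,x_{-i})$ has it on $X_i$ for every $x\in X$.

Strict pseudoconvexity implies strict quasiconvexity. Indeed, $g(u)\ge\max\{g(x),g(y)\}$ would make both $\nabla g(u)^T(x-u)$ and $\nabla g(u)^T(y-u)$ negative, although $x-u$ and $y-u$ have opposite directions.

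## 2. Preliminary results

The following scheme contains both the GS method (all $\tau_i=0$) and its proximal modification (all $\tau_i>0$).

**Algorithm G**

**Data.** $x^0\in X$ and $\tau_1,\dots,\tau_m\ge0$.

**Step $k$** ($k=0,1,\dots$). For $i=1,\dots,m$, choose

$$x_i^{k+1}\in\arg\min_{\xi\in X_i}\Big\{f(x_1^{k+1},\dots,x_{i-1}^{k+1},\xi,x_{i+1}^k,\dots,x_m^k)+\frac{\tau_i}{2}\|\xi-x_i^k\|^2\Big\}. \tag{2}$$

As in [4], the minima are assumed to exist but need not be unique. Their existence is automatic when $\mathcal L_X$ is compact. Put

$$w(k,i)=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_m^k),\qquad d_i^k=x_i^{k+1}-x_i^k,$$

so that $w(k,0)=x^k$ and $w(k,m)=x^{k+1}$. Rule (2) says that

$$f(w(k,i))+\frac{\tau_i}{2}\|d_i^k\|^2\le f(\xi,w(k,i)_{-i})+\frac{\tau_i}{2}\|\xi-x_i^k\|^2\quad\text{for all }\xi\in X_i. \tag{3}$$

For $\xi=x_i^k$ the right-hand side is $f(w(k,i-1))$. Hence the values $f(w(k,i))$, listed in the order of computation, are nonincreasing, and all the $w(k,i)$ lie in $\mathcal L_X$. If $\{x^k\}$ has a limit point $\bar x$, a subsequence of these values tends to $f^*:=f(\bar x)$. By monotonicity and the same instance of (3), we then have, for every $i$,

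$$f(w(k,i))\to f^*,\qquad \tau_i\|d_i^k\|^2\to0\qquad(k\to\infty). \tag{4}$$

**Proposition 2.1.** *Suppose that $\{x^k\}$ has a limit point. Let $1\le i\le m$, and let $z$ be a limit point of $\{w(k,i-1)\}$ or of $\{w(k,i)\}$. Then $f(z)=f^*$ and $z$ is $i$-critical. If $\tau_i=0$, then $z_i$ minimizes $f(\cdot,z_{-i})$ on $X_i$.*

**Proof.** We have $z\in X$, and $f(z)=f^*$ by (4). The vectors $w(k,i-1)$ and $w(k,i)$ differ only in block $i$, so in both cases $w(k,i)_{-i}\to z_{-i}$ along the relevant subsequence. If $\tau_i>0$, then $d_i^k\to0$, so also $x_i^k\to z_i$ along it. In the limit, (3) becomes

$$f(z)\le f(\xi,z_{-i})+\frac{\tau_i}{2}\|\xi-z_i\|^2\quad\text{for all }\xi\in X_i .$$

Thus the right-hand side is minimized on the convex set $X_i$ at $\xi=z_i$, where its gradient is $\nabla_if(z)$. ∎

## 3. Convergence under componentwise assumptions

The next statement contains cases (a), (b) and (c). Its hypothesis is vacuous for $m=2$.

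**Proposition 3.1.** *Let $\{x^k\}$ be generated by Algorithm G. Suppose that, for each $i\le m-2$, either $\tau_i>0$ or $f$ is strictly quasiconvex in $x_i$. Then:*

(i) *all limit points of $\{x^k\}$ are critical;*

(ii) *a limit point exists if $\mathcal L_X$ is compact;*

(iii) *all limit points minimize $f$ on $X$ if $f$ is pseudoconvex on $X$.*

**Proof.** Let $x^k\to\bar x$ along an infinite index set $K$. We show by induction that $w(k,i)\to\bar x$ along $K$ for $i=0,\dots,m-2$. This holds for $i=0$. Assuming it for $i-1$, we must prove that $d_i^k\to0$ along $K$.

If $\tau_i>0$, this follows from (4). If $\tau_i=0$, then $\bar x_i$ minimizes $f(\cdot,\bar x_{-i})$ on $X_i$ by Proposition 2.1, and by strict quasiconvexity it is the only minimizer. The points

$$u^k=x_i^k+\frac{d_i^k}{1+\|d_i^k\|},\qquad k\in K,$$

form a bounded sequence, and $u^k$ lies on the segment from $x_i^k$ to $x_i^{k+1}$. Therefore

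$$f(u^k,w(k,i)_{-i})\le\max\{f(w(k,i-1)),f(w(k,i))\}\to f(\bar x).$$

Every limit point $u$ of $\{u^k\}_K$ thus lies in $X_i$ and satisfies $f(u,\bar x_{-i})\le f(\bar x)$, so $u=\bar x_i$. Hence $u^k-x_i^k\to0$ along $K$, which means that $d_i^k\to0$ along $K$. This completes the induction.

Now $\bar x$ is a limit point of $\{w(k,i-1)\}$ for $i=1,\dots,m-1$. It is also a limit point of $\{w(k,m)\}=\{x^{k+1}\}$. By Proposition 2.1 it is $i$-critical for every $i$, which is (i). Assertion (ii) holds because $x^k\in\mathcal L_X$, and (iii) follows from (i) and the definition of pseudoconvexity. ∎

The last update enters this proof only through the descent property and the $m$-criticality of $\bar x$. It may therefore be replaced by any update that does not increase $f$ and makes $x^{k+1}$ $m$-critical, since $m$-criticality passes to the limit by continuity of $\nabla f$. For $m=2$ this covers the modified two-block method of [4, Section 4].

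## 4. Convergence under pseudoconvexity

We turn to case (d). Here consecutive partial updates may have different limits. We go backwards through the limiting cycle and release one block at each step.

**Proposition 4.1.** *Let $f$ be pseudoconvex on $X$ and let $\mathcal L_X$ be compact. Then, for any $\tau_1,\dots,\tau_m\ge0$, the sequence $\{x^k\}$ generated by Algorithm G has limit points, and each of them minimizes $f$ on $X$.*

**Proof.** Limit points exist because $x^k\in\mathcal L_X$. Let $\bar x$ be one of them, and choose a subsequence along which $x^k\to\bar x$ and $x^{k+1}$ converges to some $z$. Along it,

$$w(k,i)\to w^i:=(z_1,\dots,z_i,\bar x_{i+1},\dots,\bar x_m),\qquad i=1,\dots,m.$$

By Proposition 2.1, $f(w^i)=f^*$ and $w^i$ is $i$-critical. Define

$$S_i=\{y\in X:\ y_j=z_j\ \text{ for all } j\le i\},\qquad\text{so that}\qquad\{z\}=S_m\subseteq\dots\subseteq S_0=X .$$

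We claim that $f\ge f^*$ on every $S_i$. This holds on $S_m$, since $z=w^m$.

Suppose that it holds on $S_i$, with $i\ge1$. Then $w^i$, which lies in $S_i$ and has value $f^*$, minimizes $f$ on $S_i$. So $w^i$ is $j$-critical for all $j>i$, as well as for $j=i$. For every $y\in S_{i-1}$ we obtain

$$\nabla f(w^i)^T(y-w^i)=\sum_{j\ge i}\nabla_jf(w^i)^T(y_j-w^i_j)\ge0,$$

and pseudoconvexity gives $f(y)\ge f(w^i)=f^*$. Thus the claim holds on $S_{i-1}$.

For $i=0$ the claim states that $f\ge f(\bar x)$ on $X$. ∎

## 5. Concluding remarks

The proof of Proposition 4.1 uses only that the limits $w^i$ have a common value and that each is critical in the block just updated. Criticality in the block about to be updated, which [4] obtains through the line search and needs in its induction, plays no role. Compactness serves only to ensure that the iterates exist and that $x^k$ and $x^{k+1}$ converge along a common subsequence.

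Continuity of $\nabla f$ was needed only for the inexact update at the end of Section 3, so Propositions 3.1 and 4.1 hold for every differentiable $f$. We have not addressed the extensions to nonsmooth objectives in [1], [8], [9], or the weaker assumption of pseudoconvexity in pairs of blocks studied in [9].

## References

[1] A. Beck. *First-Order Methods in Optimization.* SIAM, Philadelphia, 2017.

[2] D.P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, Belmont, Massachusetts, 1999.

[3] D.P. Bertsekas and J.N. Tsitsiklis. *Parallel and Distributed Computation.* Prentice-Hall, Englewood Cliffs, New Jersey, 1989.

[4] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss-Seidel method under convex constraints. Report R. 467, IASI-CNR, Rome, 1998. Journal version: *Operations Research Letters*, 26:127–136, 2000.

[5] L. Grippo and M. Sciandrone. Globally convergent block-coordinate techniques for unconstrained optimization. *Optimization Methods and Software*, 10:587–637, 1999.

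[6] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[7] M.J.D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[8] M. Razaviyayn, M. Hong and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23:1126–1153, 2013.

[9] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109:475–494, 2001.

[10] N. Zadeh. A note on the cyclic coordinate ascent method. *Management Science*, 16:642–644, 1970.
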